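# Glial Uptake Versus Enzymatic Degradation in Synaptic DMC: A Sharp Selectivity Limit for the Linear Cuboid Synapse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusive molecular communication (DMC) systems have to clear the channel between symbols, and clearance also removes part of the desired signal. Lotter, Ahmadzadeh, and Schober suggested that uptake at the glial walls of a synapse may do this more selectively than enzymatic degradation. We determine how much this selectivity is worth in their linear model with reversible receptor binding, for instantaneous release at the presynaptic membrane. Our measure is the factor by which an enzymatic channel must increase the number of released molecules to deliver at least as much signal up to a sampling time and no more interference at any later time. We derive an exact formula for the supremum of this factor over binding kinetics and sampling times. For a cuboid cleft with a constant uptake coefficient on each wall and any lateral release site, the factor is at most $16/\pi^2\approx1.62$, and this constant is sharp. Among these clefts, a perfectly absorbing square with central release is always optimal. For the default parameters of the model, the advantage is below 2%. Finally, we show that the limit is caused by the geometry: funnel-shaped clefts achieve arbitrarily large selectivity.

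## I. Introduction

In diffusive molecular communication (DMC), molecules that remain in the channel after a symbol has been detected cause inter-symbol interference (ISI). Natural synapses use two kinds of mechanisms to remove them. Enzymes degrade neurotransmitters (NTs) throughout the synaptic cleft, and transporters take them up at its boundary, in particular at glial cells. Both are candidates for synthetic systems, so a designer needs to know how they compare.

Enzymatic ISI mitigation was studied in [1], [2], and the placement of a limited amount of enzyme was examined by simulation in [3]. Glial uptake was analyzed in [4], where the channel impulse response (CIR) of a cuboid cleft with reversible postsynaptic binding was derived. Based on numerical examples, the authors of [4] suggested that glial uptake may be the more selective mechanism, since it can shorten the tail of the CIR while preserving its peak. The model was extended to saturating receptors in [5]. The work closest to ours is [6], which treats both mechanisms in a cylindrical cleft. It interprets each lateral mode as a channel with its own degradation rate and approximates the long-time decay rate of the CIR. However, a decay rate does not show how much signal was given up to obtain it. To our knowledge, no bound on the advantage of one mechanism over the other in this trade-off is available.

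In this paper, we ask: *if the glial cell is replaced by an enzyme, how many more molecules are needed to obtain a CIR that is at least as good at every instant?* We call the required factor the *selectivity*. For the linear model of [4] with instantaneous release at the presynaptic membrane, we prove the following.

1. For any cross-section of the cleft, the supremum of the selectivity over binding kinetics and sampling times is $\sup_u S(u)\exp(-uS'(u)/S(u))$. Here, $S(u)$ is the probability of surviving lateral diffusion for a time $u$ (Proposition 3).
2. For a cuboid with a constant uptake coefficient on each wall, the selectivity is at most $16/\pi^2$, and this is sharp. Every such channel is matched or improved upon by a perfectly absorbing square with central release (Proposition 5).
3. For symmetric cuboids with central release, the suggestion of [4] is correct (Proposition 6). For the default parameters of [4], however, it is worth only about 0.2% of the molecules.
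4. No bound holds for all cross-sections (Proposition 8).

Two difficulties arise. Firstly, bound molecules are protected from clearance, so the CIR is not the product of a survival probability and a fixed response. We show that it is instead the image of $S$ under a kernel that is totally positive of order two (Proposition 2). The proof builds on the factorization of diffusion hitting times [7] and on classical convolution arguments [8], [9].

Secondly, for off-center release, the uptake rate need not be monotone in time. We therefore prove a sharp inequality for diffusion on an interval with arbitrary uptake at its ends (Proposition 4). It says that the exit time from the center of an absorbing interval is the least variable such uptake time in the star order of reliability theory [10]. Earlier exit-time inequalities, such as those in [11], relate moments to the first eigenvalue, and we have not found the present one in the literature. Its proof uses Sturm's method of counting sign changes [12].

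Section II introduces the model, and Section III derives the structure of the CIR. Section IV contains the selectivity results, which are evaluated in Section V. Section VI concludes the paper, and the longer proofs are given in the Appendix.

## II. System Model

### A. Geometry and Assumptions

The cleft is $[0,l_x]\times\omega$, where the cross-section $\omega\subset\mathbb R^2$ is a bounded Lipschitz domain with coordinates $\xi=(y,z)$. We make three assumptions.

- **A1)** All coefficients are constant in time, and molecules do not compete for receptors or transporters. Both neuronal membranes are homogeneous.
- **A2)** Bound molecules do not move and are not cleared.
- **A3)** Molecules are released at time $0$ at a point $(0,\xi_0)$ of the presynaptic membrane, with $\xi_0\in\omega$.

Following [4], the concentration $C$ of free NTs and the surface density $B$ of bound NTs satisfy $\partial_tC=D\Delta C$ in the cleft, together with

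$$
D\partial_xC=\kappa_rC\ \text{ at }x=0,\qquad -D\partial_xC=\kappa_aC-\kappa_dB=\partial_tB\ \text{ at }x=l_x .
$$

Here $\kappa_r,\kappa_d\ge0$ and $\kappa_a>0$ are finite. For one released molecule, the CIR is $h(t)=\int_\omega B(\xi,t)\,d\xi$.

### B. Glial Uptake and Enzymatic Degradation

On the lateral walls, $-D\partial_nC=\kappa C$, where $n$ is the outward normal. The coefficient $\kappa\in[0,\infty]$ is piecewise constant on $\partial\omega$ and not identically zero. The value $\kappa=\infty$ means $C=0$ and also models spillover. By a *cuboid synapse* we mean the case considered in [4]: $\omega=(0,l_y)\times(0,l_z)$, with constants $\kappa_{1,y},\kappa_{2,y},\kappa_{1,z},\kappa_{2,z}$ on the four walls.

Let $S(u)$ be the probability that a molecule diffusing in $\omega$ from $\xi_0$ has not been taken up at $\partial\omega$ by time $u$. The function $S$ is positive, nonincreasing, and real analytic on $(0,\infty)$, with $S(0^+)=1$. Its *hazard rate* is $r=-S'/S$.

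The *enzymatic channel* with rate $k\ge0$ has reflective lateral walls and obeys $\partial_tC=D\Delta C-kC$. We denote its CIR by $h_k$. Channels that we compare always share the same $D,l_x,\kappa_r,\kappa_a,\kappa_d$.

### C. Selectivity

Fix a sampling time $t_s>0$. A response $g$ *dominates $h$ at $t_s$* if

$$
g\ge h\ \text{ on }(0,t_s]\qquad\text{and}\qquad g\le h\ \text{ on }[t_s,\infty).
$$

For example, if $t_s$ is the peak time of $h$, then $g$ has at least the same peak value and a tail that is nowhere larger. The *selectivity* of the glial channel is

$$
\sigma(t_s)=\inf\{\Gamma>0:\ \Gamma h_k\text{ dominates }h\text{ at }t_s\text{ for some }k\ge0\}.
$$

## III. Analytical Channel Model

### A. Free Time and Bound Time

Consider diffusion in $x$ alone, with presynaptic reuptake and irreversible binding. Let $f_0$ and $f$ be the (possibly defective) densities of the binding time for a start at $x=0$ and $x=l_x$, respectively. Denote their Laplace transforms by $F_0$ and $F$. With $b_n=f_0*f^{*n}$ and $\pi_n(w)=e^{-w}w^n/n!$, define

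$$
K(u,v)=\sum_{n=0}^\infty b_n(u)\,\pi_n(\kappa_dv).\tag{1}
$$

The variables $u$ and $v$ are the times that a molecule has spent free and bound. The density $f_0$ is bounded, uniformly continuous, and positive on $(0,\infty)$, and $\int f\le1$. Hence, $K$ is bounded, continuous, and positive for $u>0$. We also note that

$$
\int_0^M b_n(u)\,du\le e^{sM}F(s)^n\qquad(s,M>0),\tag{2}
$$

where $F(s)<1$, and $F(s)\to0$ as $s\to\infty$.

The following representation combines the renewal description of rebinding, see e.g. [13], with the modal expansion in [4], [6].

**Proposition 1.** *The CIRs are*

$$
h(t)=\int_0^tS(u)K(u,t-u)\,du,\qquad h_k(t)=\int_0^te^{-ku}K(u,t-u)\,du.\tag{3}
$$

*Proof.* In the enzymatic channel, desorption acts as a source of strength $\kappa_dh_k$ at $x=l_x$. The binding flux $h_k'+\kappa_dh_k$ therefore has Laplace transform $F_0(s+k)+\kappa_dF(s+k)\bar h_k(s)$. Solving for $\bar h_k$ gives

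$$
\bar h_k(s)=\sum_{n=0}^\infty\frac{\kappa_d^n\,F_0(s+k)F(s+k)^n}{(s+\kappa_d)^{n+1}},\tag{4}
$$

and termwise inversion yields the second formula.

Now expand $C$ and $B$ in the orthonormal eigenfunctions $\phi_i$ of $-D\Delta$ on $\omega$, with eigenvalues $\mu_i$. Each coefficient solves the problem in $x$ with degradation rate $\mu_i$. Thus $h=\sum_iw_ih_{\mu_i}$ and $S(u)=\sum_iw_ie^{-\mu_iu}$, where $w_i=\phi_i(\xi_0)\int_\omega\phi_i$. By the Cauchy–Schwarz inequality and the $O(1/u)$ bound on the planar heat kernel, $\sum_i|w_i|e^{-\mu_iu}=O(u^{-1/2})$. Hence, sum and integral can be exchanged. ∎

### B. Preservation of Crossings

**Proposition 2.** *Under A1)–A3), for $0<t<t'$, the ratio $q(u)=K(u,t'-u)/K(u,t-u)$ is nondecreasing on $(0,t)$.*

*Proof.* See Appendix A. ∎

We call a function $\psi$ *upcrossing* if, for some $u^*\in[0,\infty]$, we have $\psi\le0$ on $(0,u^*)$ and $\psi\ge0$ on $(u^*,\infty)$.

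**Corollary 1.** *Let $\psi$ be bounded, real analytic, and upcrossing on $(0,\infty)$, and let $\Psi(t)=\int_0^t\psi(u)K(u,t-u)\,du$. If $\Psi(t_s)=0$, then $\Psi\le0$ on $(0,t_s]$ and $\Psi\ge0$ on $[t_s,\infty)$.*

*Proof.* We may assume $\psi\not\equiv0$. Its zeros are then isolated, so $\Psi(t_s)=0$ forces $0<u^*<t_s$. Clearly, $\Psi\le0$ on $(0,u^*]$. For $u^*<t<t'$, Proposition 2 gives $\psi(u)q(u)\ge\psi(u)q(u^*)$ on $(0,t)$. Therefore,

$$
\Psi(t')\ge\int_0^t\psi(u)q(u)K(u,t-u)\,du\ge q(u^*)\Psi(t).
$$

Apply this once with $t=t_s$ and once with $t'=t_s$. ∎

## IV. Selectivity of Glial Uptake

### A. General Cross-Sections

Define

$$
\Sigma=\sup_{u>0}S(u)e^{u\,r(u)}\in[1,\infty].\tag{5}
$$

On a semi-logarithmic plot of $S$, this is the highest point at which a tangent meets the axis $u=0$. It does not depend on $l_x,\kappa_r,\kappa_a$, or $\kappa_d$.

**Proposition 3.** *Under A1)–A3), $\sigma(t_s)\le\Sigma$ for all kinetic parameters and all $t_s$. Moreover, for any fixed $l_x,\kappa_r,\kappa_a$,*

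$$
\sup_{\kappa_d\ge0,\ t_s>0}\sigma(t_s)=\Sigma .
$$

*Proof.* For the upper bound, let $\Sigma<\infty$ and set $A(u)=u^{-1}\log(\Sigma/S(u))$. Then

$$
u^2A'(u)=u\,r(u)+\log S(u)-\log\Sigma\le0.\tag{6}
$$

The function $S(u)-\Sigma e^{-ku}$ has the sign of $k-A(u)$, so it is upcrossing for every $k$. Since $\Sigma h_0(t_s)\ge h(t_s)>0$ and $h_k(t_s)\to0$ as $k\to\infty$, some $k\ge0$ satisfies $\Sigma h_k(t_s)=h(t_s)$. By Corollary 1, $\Sigma h_k$ dominates $h$ at $t_s$.

For the converse, let $U_t$ have density $K(u,t-u)/h_0(t)$ on $(0,t)$. We first show that $U_t\to t$ in probability as $\kappa_d\to\infty$. The term $n=0$ in (1) gives $\liminf\kappa_dh_0(t)\ge f_0(t)>0$. For $v\ge\varepsilon$, the quantity

$$
\kappa_d\pi_n(\kappa_dv)=(n+1)\pi_{n+1}(\kappa_dv)/v
$$

is at most $(n+1)/\varepsilon$ and tends to zero. By (2) and dominated convergence, $\kappa_d\int_0^{t-\varepsilon}K(u,t-u)\,du\to0$, as required.

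Now suppose that, along a sequence $\kappa_d\to\infty$, the responses $\Gamma_jh_{k_j}$ dominate $h$ at $t_s$ and $\Gamma_j\to\Gamma<\infty$. By (3),

$$
\Gamma_j\,\mathbb E\,e^{-k_jU_t}\le\mathbb E\,S(U_t)\qquad(t\ge t_s),
$$

with equality at $t_s$. This equality and $\mathbb E\,S(U_{t_s})\ge S(t_s)$ show that the $k_j$ are bounded. For a limit point $k$, we obtain $\Gamma e^{-kt}\le S(t)$ for $t\ge t_s$, again with equality at $t_s$. Hence $k\ge r(t_s)$, and $\Gamma\ge S(t_s)e^{t_sr(t_s)}$. It follows that $\liminf_{\kappa_d\to\infty}\sigma(t_s)\ge S(t_s)e^{t_sr(t_s)}$. Taking the supremum over $t_s$ completes the proof. ∎

*Remark 1.* The same proof covers two variants. If a uniform enzyme is added to the glial channel, $S$ is multiplied by an exponential and $\Sigma$ does not change. If the release site is uniformly distributed over $\omega$, then $S$ is a mixture of exponentials. In this case $r$ is nonincreasing and $\Sigma=1$, so glial uptake has no advantage, whatever the cross-section.

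### B. Cuboid Synapses

Let $\Theta$ be the survival function for diffusion with $D=1$ from the center of the absorbing interval $(-1,1)$:

$$
\Theta(t)=\frac4\pi\sum_{n=0}^\infty\frac{(-1)^n}{2n+1}e^{-(2n+1)^2\pi^2t/4}.\tag{7}
$$

Let $r_\Theta=-\Theta'/\Theta$. Define the continuous function $\varrho$ on $[0,\infty)$ by $\varrho(-\log\Theta(t))=t\,r_\Theta(t)$ and $\varrho(0)=0$.

**Proposition 4.** *Let $S_1$ and $r_1$ be the survival function and hazard rate for diffusion on a bounded interval, with any uptake coefficients in $[0,\infty]$ at the two ends and any interior starting point. Then*

$$
u\,r_1(u)\le\varrho(-\log S_1(u))\qquad(u>0).\tag{8}
$$

*Furthermore, $r_\Theta$ is nondecreasing and $\varrho$ is concave.*

*Proof.* See Appendices B and C. ∎

Equality holds in (8) for a start at the center of an absorbing interval. We can now state the main result.

**Proposition 5.** *Under A1)–A3), consider any cuboid synapse, any $\xi_0\in\omega$, and any $t_s>0$.*

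1. *There is a square cross-section with perfectly absorbing walls and central release whose CIR, for the same number of molecules, dominates $h$ at $t_s$.*
2. *We have $\sigma(t_s)\le\Sigma\le16/\pi^2$. For the absorbing square with central release, $\Sigma=16/\pi^2$.*

*Proof.* The motions in $y$ and $z$ are independent, so $S=S_yS_z$ and $r=r_y+r_z$. Define $\eta(u)$ by $S(u)=\Theta(\eta(u))^2$. By (8) and concavity,

$$
u\,r(u)\le\varrho(-\log S_y)+\varrho(-\log S_z)\le2\varrho\bigl(-\tfrac12\log S\bigr)=2\eta\,r_\Theta(\eta).\tag{9}
$$

Since $r=2r_\Theta(\eta)\eta'$, this means $u\eta'\le\eta$. Thus, $\eta(u)/u$ is nonincreasing.

The absorbing square of side $2R$ has survival function $\Theta(Du/R^2)^2$. The difference $S(u)-\Theta(Du/R^2)^2$ has the sign of $D/R^2-\eta(u)/u$, so it is upcrossing. As $R$ runs from $0$ to $\infty$, the CIR of the square at $t_s$ increases continuously from $0$ to $h_0(t_s)>h(t_s)$. Choosing $R$ such that it equals $h(t_s)$ and applying Corollary 1 proves the first claim.

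For the second claim, (9) gives

$$
S(u)e^{ur(u)}\le\bigl[\Theta(\eta)e^{\eta r_\Theta(\eta)}\bigr]^2,
$$

with equality for the square. The logarithm of the bracket has derivative $\eta\,r_\Theta'(\eta)\ge0$. By (7), the bracket tends to $4/\pi$ as $\eta\to\infty$. ∎

Thus, an enzyme and 63% more molecules can replace any glial configuration of the cuboid. By Proposition 3, no constant smaller than $16/\pi^2$ has this property.

### C. Central Release and Weak Uptake

For symmetric synapses, the selectivity can be found exactly. Let $\kappa_{1,j}=\kappa_{2,j}=\kappa_j$ for $j\in\{y,z\}$, and let $\theta_j\in[0,\pi/2]$ solve $\theta_j\tan\theta_j=\kappa_jl_j/(2D)$. Set

$$
\mu=4D\Bigl(\frac{\theta_y^2}{l_y^2}+\frac{\theta_z^2}{l_z^2}\Bigr),\qquad w(\theta)=\frac{2\sin\theta}{\theta+\sin\theta\cos\theta},\qquad w(0)=1 .
$$

**Proposition 6.** *Under A1)–A3), for a symmetric cuboid synapse with central release:*

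1. *$\Sigma=w(\theta_y)w(\theta_z)$, and $h_\mu\le h\le\Sigma h_\mu$ at all times.*
2. *If $h_k(t_s)=h(t_s)$, then $h$ dominates $h_k$ at $t_s$.*
3. *For every $\kappa_d>0$, $\sigma(t_s)=h(t_s)/h_\mu(t_s)$. This ratio is nondecreasing and tends to $\Sigma$ as $t_s\to\infty$.*

*Proof.* If $\kappa_j>0$, the uptake time in direction $j$ has Laplace transform

$$
\bigl[\cosh(pl_j/2)+(Dp/\kappa_j)\sinh(pl_j/2)\bigr]^{-1},\qquad p=\sqrt{s/D}.
$$

The bracket is entire of order $1/2$ in $s$ and has only negative zeros. By Hadamard's theorem, the uptake time is a sum of independent exponential variables, cf. [7]. Such a sum has a log-concave survival function [10], so $r$ is nondecreasing.

The leading term of the eigenfunction expansion of $S$ is $w(\theta_y)w(\theta_z)e^{-\mu u}$. Hence, both $Se^{ur}$ and $Se^{\mu u}$ increase from $1$ to $w(\theta_y)w(\theta_z)$. With (3), this proves the first claim. The function $e^{-ku}-S(u)$ is upcrossing by log-concavity, so Corollary 1 gives the second.

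For the third claim, let $P_t^k$ be the law with density $e^{-ku}K(u,t-u)/h_k(t)$ on $(0,t)$. We show that, for all $M$ and $k$,

$$
\liminf_{t\to\infty}P_t^k\bigl((0,M]\bigr)=0.\tag{10}
$$

By (1) and (2), for $t>M$ and $s>0$,

$$
\int_0^MK(u,t-u)\,du\le e^{(s+\kappa_d)M}e^{-(1-F(s))\kappa_dt}.
$$

If (10) failed, then $h_k(t)=O(e^{-(1-\varepsilon)\kappa_dt})$ for every $\varepsilon>0$, and $\bar h_k(s)$ would be finite for all $s>-\kappa_d$. However, (4) holds for these $s$ by Tonelli's theorem. It diverges for $s$ near $-\kappa_d$, since $F(s+k)\ge F(k)>0$ there. This proves (10).

By (3), $h(t)/h_k(t)$ is the mean of $e^{ku}S(u)$ under $P_t^k$. For $k<\mu$, this function is bounded and tends to zero. Thus $\liminf_{t\to\infty} h/h_k=0$, and no multiple of $h_k$ dominates $h$. For $k\ge\mu$, domination requires

$$
\Gamma=h(t_s)/h_k(t_s)\ge h(t_s)/h_\mu(t_s).
$$

The choice $k=\mu$ achieves domination, because $S-\Gamma e^{-\mu u}$ is upcrossing for every $\Gamma$. As this holds for every $t_s$, the ratio $h/h_\mu$ is nondecreasing. By (10), its limit is $\Sigma$. ∎

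The second claim confirms the suggestion of [4]: for the same number of molecules and the same sampled signal, the glial tail is nowhere larger than the enzymatic one. The third claim shows that the constant $16/\pi^2$ is sharp for *every* reversible binding kinetics.

Next, we bound the advantage for weak uptake, without any symmetry.

**Proposition 7.** *Consider a cuboid synapse with $\varepsilon_j=(\kappa_{1,j}+\kappa_{2,j})l_j/(3D)<1$ for $j\in\{y,z\}$. For every $\xi_0\in\omega$,*

$$
\log\Sigma\le\sum_{j\in\{y,z\}}\varepsilon_j\,\frac{1+\varepsilon_j}{1-\varepsilon_j}.
$$

*Proof.* It suffices to treat one direction, so we drop $j$ and write $S=\sum_{n\ge1}w_ne^{-\mu_nu}$. The normalized eigenfunctions satisfy $\phi_n^2\le2/l$, and $\mu_n\ge D\pi^2(n-1)^2/l^2$. Integrating the eigenvalue equation gives $\mu_n\int\phi_n=\kappa_1\phi_n(0)+\kappa_2\phi_n(l)$. Therefore $\sum_{n\ge2}|w_n|\le\varepsilon$, while $\sum_{n\ge1}w_n=1$.

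Put $g=e^{\mu_1u}S$ and $x_n=(\mu_n-\mu_1)u$. Then

$$
g=1-\sum_{n\ge2}w_n(1-e^{-x_n}),\qquad g-ug'=1-\sum_{n\ge2}w_n\bigl(1-(1+x_n)e^{-x_n}\bigr).
$$

Both quantities lie in $[1-\varepsilon,1+\varepsilon]$. Hence,

$$
\log S+ur=\log g+\frac{g-ug'}{g}-1\le\log g+\frac{1+\varepsilon}{g}-1 .
$$

The last expression decreases in $g$ on this interval. It is therefore at most $\log(1-\varepsilon)+2\varepsilon/(1-\varepsilon)\le\varepsilon(1+\varepsilon)/(1-\varepsilon)$. ∎

### D. Funnel-Shaped Synapses

A widening channel exerts an entropic drift on diffusing molecules [14]. We use this known effect to make the uptake time almost deterministic. For $T>0$ and $m\ge2$, let $L=\sqrt{mDT}$, $b=m/L$, and

$$
\omega_m=\{(y,z):\ |y|<L,\ |z|<b^{-1}e^{b(y-L)}\}.
$$

The curved walls are reflective, the two straight ends are perfectly absorbing, and $\xi_0=(0,0)$.

**Proposition 8.** *Under A1)–A3), the funnel $\omega_m$ satisfies $\Sigma\ge\frac12e^{m/192}$ for all large $m$. As $m\to\infty$, its CIR converges locally uniformly to*

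$$
h^T(t)=\int_0^{\min\{t,T\}}K(u,t-u)\,du .
$$

*Proof.* Let $\chi=y+bz^2/2$. In $\omega_m$, we have

$$
D\Delta\chi=L/T,\qquad|\nabla\chi|^2\le2,\qquad|\chi-y|\le L/(2m).
$$

The normal to the curved walls is parallel to $(-bz,1)$, so $\partial_n\chi=0$ there. Let $\xi_u=(y_u,z_u)$ be the lateral motion and $\tau$ its uptake time. By Itô's formula, $M_u=\chi(\xi_{u\wedge\tau})-L(u\wedge\tau)/T$ is a continuous martingale with quadratic variation at most $4Du$.

Let $1/m\le\varepsilon\le1$. If $\sup_{u\le2T}|M_u|<\varepsilon L/2$, then $|y_u/L-u/T|<\varepsilon$ for $u\le\tau\wedge2T$. This forces $|\tau-T|<\varepsilon T$. The exponential martingale inequality therefore gives

$$
\Pr(|\tau-T|\ge\varepsilon T)\le2e^{-\varepsilon^2m/64}.
$$

Thus $S(u)\to1$ for $u<T$ and $S(u)\to0$ for $u>T$. Since $K$ is bounded, (3) yields the convergence of the CIR.

If $\Sigma<\infty$, (6) gives $A(T/2)\ge A(2T)$, that is,

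$$
\Sigma^3\ge S(T/2)^4/S(2T)\ge\tfrac12(1-o(1))\,e^{m/64}.
$$

This proves the lower bound. ∎

*Remark 2.* Up to time $T$, the limit $h^T$ equals the response $h_0$ without lateral clearance. Any response of the form (3) with this property has $S=1$ on $(0,T)$, and is therefore at least $h^T$ at all times. In this sense, the funnels approach perfectly selective clearance. Their necks are exponentially narrow in $m$, so they are not meant as a practical design.

## V. Numerical Results

Table I evaluates Proposition 6 for square synapses with central release. It uses parameter sets from [4] with $D=3.3\times10^{-4}\ \mu\text{m}^2/\mu\text{s}$.

**Table I. Largest selectivity for central release.**

| Scenario | $l_y=l_z$ (µm) | $\kappa$ (µm/µs) | $\kappa l_y/(2D)$ | $\Sigma$ |
|---|---|---|---|---|
| Default parameters | 0.15 | $2.6\times10^{-5}$ | 0.0059 | 1.002 |
| Doubled distance and uptake | 0.30 | $5.14\times10^{-5}$ | 0.023 | 1.008 |
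| Fit to measured NT concentration | 1.1 | $6\times10^{-4}$ | 1 | 1.25 |
| Perfect absorption | any | $\infty$ | $\infty$ | 1.62 |

In the first two scenarios, the glial CIR differs from a purely enzymatic CIR by less than 1% at all times. This statement uses only the bound $h_\mu\le h\le\Sigma h_\mu$, which does not rely on Proposition 2. It therefore also holds for release slightly in front of the presynaptic membrane, as in the simulations of [4].

For the default parameters and an arbitrary release site on the membrane, Proposition 7 applies with $\varepsilon_j\approx0.0079$ and gives $\Sigma\le1.017$. More generally, a cuboid can offer an appreciable advantage only if $\kappa l/D$ is not small for some wall.

## VI. Conclusion

We have quantified the selectivity of glial uptake in the linear synaptic channel with reversible binding and release at the presynaptic membrane. Its supremum over kinetics and sampling times is determined by the lateral survival function alone. For cuboid synapses, the perfectly absorbing square with central release is optimal, and enzymes can reproduce its performance with at most $16/\pi^2$ times as many molecules. Larger gains are possible, but they require a different geometry.

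Our analysis has some limitations. Proposition 2 uses release at $x=0$, and we do not claim it for other release depths. Receptor saturation [5] and the recycling of molecules after uptake are not taken into account. Finally, the funnels are not convex, and we do not know whether $\Sigma$ is bounded over all convex cross-sections with uniform walls.

## Appendix

### A. Proof of Proposition 2

A positive function $g(u,v)$ is *totally positive of order two* (TP2) if $g(u,v')/g(u,v)$ is nondecreasing in $u$ whenever $v<v'$.

*Step 1: Factorization.* Let $0<a_1<a_2<\dots$ be the eigenvalues of the problem in $x$ with irreversible binding, and let $X_j$ be its normalized eigenfunctions. Then

$$
F(s)=\sum_j\frac{c_j}{s+a_j},\qquad c_j=\kappa_aX_j(l_x)^2>0 .
$$

With $p=\sqrt{s/D}$, solving the transformed equation gives

$$
F_0(s)=\frac{\kappa_a}{(\kappa_r+\kappa_a)\cosh(pl_x)+\bigl(Dp+\kappa_r\kappa_a/(Dp)\bigr)\sinh(pl_x)} .
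$$

The numerator is constant because of A3). The denominator is entire of order $1/2$ in $s$, with simple zeros at the points $-a_j$. By Hadamard's theorem, $F_0(s)=F_0(0)\prod_ja_j/(s+a_j)$. The Laplace transform of (1) in $u$ is therefore

$$
e^{-\kappa_dv}F_0(s)e^{\kappa_dvF(s)}=e^{-\kappa_dv}F_0(0)\prod_j\frac{a_j}{s+a_j}\exp\Bigl(\frac{\kappa_dc_jv}{s+a_j}\Bigr).\tag{11}
$$

The $j$th factor is the transform of

$$
g_j(u,v)=a_je^{-a_ju}\,\Phi(\kappa_dc_juv),\qquad\Phi(x)=\sum_{n\ge0}\frac{x^n}{(n!)^2}=\prod_{i\ge1}\Bigl(1+\frac{4x}{\zeta_i^2}\Bigr),
$$

where the $\zeta_i$ are the positive zeros of the Bessel function $J_0$. For $c\ge0$, the function $1+cuv$ is TP2 and log-concave in $u$. Hence, $g_j$ has both properties.

*Step 2: $K$ is TP2.* Convolutions of log-concave functions are log-concave. Moreover, if the ratio of two densities is nondecreasing, it remains so after both are convolved with the same log-concave density [8]. Replacing $v$ by $v'$ in one factor at a time shows that the convolution in $u$ of $g_1,\dots,g_N$ is TP2.

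For fixed $v$, the partial products in (11) converge on the imaginary axis. For $N\ge2$, they are bounded there by the integrable function

$$
e^{\kappa_dvF(0)}\,\frac{a_1a_2}{|(s+a_1)(s+a_2)|}.
$$

By Fourier inversion, the convolutions converge uniformly in $u$ to $e^{\kappa_dv}K(u,v)/F_0(0)$. Thus, $K$ is TP2.

*Step 3: Monotonicity in $v$.* Fix $\delta>0$. By (11), $K(\cdot,v+\delta)=K(\cdot,v)*\nu$, where $\nu=\sum_n\pi_n(\kappa_d\delta)f^{*n}$ is a positive measure independent of $v$. For $v<v'$, Step 2 gives

$$
K(u,v'+\delta)=\int_{[0,u)}K(u-x,v')\,\nu(dx)\le\frac{K(u,v')}{K(u,v)}\,K(u,v+\delta).
$$

So $K(u,v+\delta)/K(u,v)$ is nonincreasing in $v$. By Step 2, it is nondecreasing in $u$. Setting $v=t-u$ and $\delta=t'-t$ completes the proof. ∎

### B. Proof of Inequality (8)

We set $D=1$ and write $t$ for time. For an interval or half-line $J$ with absorbing ends, let $S_J(y,t)$ be the survival probability from $y$. For bounded $J$, it is symmetric and unimodal in $y$.

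*Step 1: Sign patterns.* We need a form of Sturm's principle, and include its proof. Let $W$ be a bounded smooth solution of $W_t=W_{yy}$ on $[\alpha,\beta]\times(0,t_0]$. Suppose that it attains piecewise constant initial values continuously, except at finitely many points.

On the bottom edge, the *datum* is the initial value. On each side, the datum is either $W$, or $\kappa W+\partial_nW$ for a fixed $\kappa\ge0$. We read the data down the left side, along the bottom, and up the right side. They have *pattern* $(-,+,-)$ if this path splits into consecutive, possibly empty, pieces on which they are $\le0$, $\ge0$, and $\le0$. Other patterns are defined likewise.

We claim that, at an interior point $y_0$ with $W(y_0,t_0)=0$:

- **(a)** Pattern $(-,+)$ implies $W_y\ge0$, and pattern $(+,-)$ implies $W_y\le0$.
- **(b)** Pattern $(-,+,-)$ together with $W_y=0$ implies $W_t\le0$.

Fix $t_1\le t_0$. Let $G$ be a connected component of $\{W>0\}$ in $[\alpha,\beta]\times[0,t_1]$, with the exceptional points removed. Then $G$ contains a boundary point with positive datum. Otherwise, $V=W\mathbf 1_G$ is locally Lipschitz for $t>0$, tends to $0$ in $L^2$ as $t\to0$, and satisfies $V\partial_nW\le0$ on both sides. This gives

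$$
\frac12\frac{d}{dt}\int V^2\,dy=-\int V_y^2\,dy+\sum_{y\in\{\alpha,\beta\}}V\partial_nW\le0,
$$

so $V\equiv0$, a contradiction. The same argument applies to $-W$.

Thus, each point of the top edge where $W\ne0$ is joined, along a path on which $W$ keeps its sign, to a datum of that sign. Paths of opposite signs are disjoint, so by planarity their endpoints occur in the same order. Any alternating sequence of strict signs of $W(\cdot,t_1)$ therefore also occurs in the data. This proves (a).

For (b), suppose that $W_t=W_{yy}>0$ at $(y_0,t_0)$. Then $W(y_0\pm\delta,t_0)>0$ for some small $\delta>0$. Slightly before $t_0$, the signs at $y_0-\delta,\ y_0,\ y_0+\delta$ are $+,-,+$, which the pattern excludes.

*Step 2: Absorbing intervals.* Let $J=(0,l)$ and, by symmetry, let the starting point be $a\le l/2$. Fix $t_0$. Since

$$
\Theta(t_0/a^2)\le S_J(a,t_0)\le\Theta(4t_0/l^2),
$$

there is an $R\in[a,l/2]$ with $\Theta(t_0/R^2)=S_J(a,t_0)$. Extend $S_J$ as an odd function across $0$, and define on $[-R,R]$

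$$
W(y,t)=S_{(-R,R)}(y,t)-\tfrac12\bigl[S_J(a+y,t)+S_J(a-y,t)\bigr].
$$

The initial values of $W$ are nonnegative. On the sides,

$$
W(\pm R,t)=-\tfrac12\bigl[S_J(R+a,t)-S_J(R-a,t)\bigr]\le0,
$$

because $R+a$ is at least as close to $l/2$ as $R-a$ is. The pattern is thus $(-,+,-)$. As $W$ is even in $y$ and $W(0,t_0)=0$, (b) gives $W_t(0,t_0)\le0$. Hence,

$$
-t_0\,\partial_t\log S_J(a,t_0)\le\frac{t_0}{R^2}\,r_\Theta\Bigl(\frac{t_0}{R^2}\Bigr)=\varrho\bigl(-\log S_J(a,t_0)\bigr).
$$

This is (8). Letting $l\to\infty$ gives (8) for half-lines as well.

*Step 3: A monotonicity property.* Let $J_-$ be the left half of a bounded interval $J$, or all of $J$ if $J=(c,\infty)$. We claim that $\partial_y\log S_J(y,t)$ is nondecreasing in $t$ for $y\in J_-$.

Let $p_t$ be the heat kernel on $J_-$, absorbing at the left end and reflecting at the midpoint if there is one. Then

$$
\frac{S_J(y,t+\delta)}{S_J(y,t)}=\frac{\int_{J_-}p_t(y,y')S_J(y',\delta)\,dy'}{\int_{J_-}p_t(y,y')\,dy'} .
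$$

The transition density of a one-dimensional diffusion is TP2 in $(y,y')$ [15], and $S_J(\cdot,\delta)$ is nondecreasing on $J_-$. The ratio is therefore nondecreasing in $y$, which proves the claim.

On the right half of $J$, and for $J=(-\infty,c)$, we have $\partial_y\log S_J\le0$. So, for every $J$, every $y\in J$, and every $\kappa\ge0$, the function

$$
t\mapsto\kappa S_J(y,t)-\partial_yS_J(y,t)\tag{12}
$$

is nonnegative up to some time in $[0,\infty]$ and nonpositive afterwards.

*Step 4: Arbitrary uptake.* Let $S_1(y,t)$ be the survival probability on an interval $I$ with coefficients $\kappa_1,\kappa_2$. If both vanish, (8) is trivial. Otherwise, fix $(y_0,t_0)$, so that $0<S_1(y_0,t_0)<1$. For $\lambda\in[0,1]$, let

$$
J_\lambda=\Bigl(y_0-\frac{c}{1-\lambda},\ y_0+\frac c\lambda\Bigr),
$$

where $c=c(\lambda)>0$ is determined by $S_{J_\lambda}(y_0,t_0)=S_1(y_0,t_0)$. The sets $J_0$ and $J_1$ are half-lines. By the method of images, $S_J(y_0,t_0)$ and $\partial_yS_J(y_0,t_0)$ are continuous in $(c,\lambda)$. The former increases strictly from $0$ to $1$ with $c$, so $c(\lambda)$ is well defined and continuous.

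Consider $W=S_{J_\lambda}-S_1$ on the closure of $I\cap J_\lambda$. Its initial values vanish. At the left end, there are three cases.

- If it is an end of $J_\lambda$, the datum is $W=-S_1\le0$.
- If it is a perfectly absorbing end of $I$ inside $J_\lambda$, the datum is $W=S_{J_\lambda}\ge0$.
- Otherwise, the datum is $\kappa_1W-W_y$, which equals (12) with $\kappa=\kappa_1$.

In each case, the datum is first nonnegative and then nonpositive in time, where either phase may be empty. The same holds at the right end by symmetry. Hence, the pattern is $(-,+,-)$ for every $\lambda$.

For $\lambda=0$, the function $S_{J_0}$ increases in $y$, so the right datum is always nonnegative and the pattern is $(-,+)$. For $\lambda=1$, it is $(+,-)$. By (a) and continuity, some $\lambda$ gives $W_y(y_0,t_0)=0$. For this $\lambda$, (b) yields $W_t(y_0,t_0)\le0$.

Thus, at $(y_0,t_0)$, the function $S_1$ has the same value as $S_{J_\lambda}$ and a hazard rate that is no larger. Step 2 now gives (8). ∎

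### C. Monotonicity of $r_\Theta$ and Concavity of $\varrho$

Jacobi's identity $\sum_{n\ge0}(-1)^n(2n+1)Q^{n(n+1)/2}=\prod_{n\ge1}(1-Q^n)^3$, applied to the derivative of (7), gives

$$
-\Theta'(t)=\pi e^{-\pi^2t/4}\prod_{n\ge1}\bigl(1-e^{-2\pi^2nt}\bigr)^3 .
$$

Therefore,

$$
\frac1{r_\Theta(t)}=\int_0^\infty e^{-\pi^2s/4}\prod_{n\ge1}\Bigl(\frac{1-e^{-2\pi^2n(t+s)}}{1-e^{-2\pi^2nt}}\Bigr)^3ds .
$$

Each fraction has the form $(1-ce^{-x})/(1-e^{-x})$, with $x=2\pi^2nt$ and $0<c<1$. The derivative of its logarithm with respect to $\log x$ is

$$
-(1-c)\cdot\frac{x}{e^x-1}\cdot\frac1{1-ce^{-x}},
$$

which is negative and increasing. Each fraction is thus decreasing and log-convex as a function of $\log t$. Both properties pass to products and, by Hölder's inequality, to integrals. Hence, $r_\Theta$ is nondecreasing and $t\,r_\Theta'/r_\Theta$ is nonincreasing. Since

$$
\varrho'(-\log\Theta(t))=1+t\,r_\Theta'(t)/r_\Theta(t)
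$$

and $-\log\Theta$ is increasing, $\varrho$ is concave. This completes the proof of Proposition 4. ∎

## References

[1] A. Noel, K. C. Cheung, and R. Schober, "Improving receiver performance of diffusive molecular communication with enzymes," *IEEE Trans. NanoBiosci.*, vol. 13, no. 1, 2014.

[2] A. C. Heren, H. B. Yilmaz, C.-B. Chae, and T. Tugcu, "Effect of degradation in molecular communication: Impairment or enhancement?" *IEEE Trans. Mol. Biol. Multi-Scale Commun.*, vol. 1, no. 2, 2015.

[3] Y. J. Cho, H. B. Yilmaz, W. Guo, and C.-B. Chae, "Effective inter-symbol interference mitigation with a limited amount of enzymes in molecular communications," arXiv:1604.05018, 2016.

[4] S. Lotter, A. Ahmadzadeh, and R. Schober, "Synaptic channel modeling for DMC: Neurotransmitter uptake and spillover in the tripartite synapse," *IEEE Trans. Commun.*, vol. 69, no. 3, 2021; arXiv:2005.09108.

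[5] S. Lotter, M. Schäfer, J. Zeitler, and R. Schober, "Saturating receiver and receptor competition in synaptic DMC: Deterministic and statistical signal models," arXiv:2103.05341, 2021.

[6] E. Oncu *et al.*, "Analytical investigation of long-time diffusion dynamics in a synaptic channel with glial cells," arXiv:2109.06029, 2021.

[7] J. T. Kent, "Eigenvalue expansions for diffusion hitting times," *Z. Wahrsch. Verw. Gebiete*, vol. 52, 1980.

[8] S. Karlin, *Total Positivity*, vol. I. Stanford Univ. Press, 1968.

[9] S. Karlin and F. Proschan, "Pólya type distributions of convolutions," *Ann. Math. Statist.*, vol. 31, 1960.

[10] R. E. Barlow and F. Proschan, *Statistical Theory of Reliability and Life Testing*. Holt, Rinehart and Winston, 1975.

[11] R. Bañuelos, P. Mariano, and J. Wang, "Bounds for exit times of Brownian motion and the first Dirichlet eigenvalue for the Laplacian," arXiv:2003.06867, 2020.

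[12] S. Angenent, "The zero set of a solution of a parabolic equation," *J. Reine Angew. Math.*, vol. 390, 1988.

[13] D. S. Grebenkov, "Diffusion-controlled reactions with non-Markovian binding/unbinding kinetics," arXiv:2310.01106, 2023.

[14] R. Zwanzig, "Diffusion past an entropy barrier," *J. Phys. Chem.*, vol. 96, 1992.

[15] S. Karlin and J. McGregor, "Coincidence probabilities," *Pacific J. Math.*, vol. 9, 1959.
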